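# Policy Gradient Escapes Saddles without Noise Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing proofs that the policy gradient method escapes saddle points assume that its noise excites the escape direction, or that the Fisher information is uniformly positive definite. Neither holds uniformly for softmax policies. We show that no such assumption is needed. For tabular softmax and log-linear policies, unmodified Monte Carlo policy gradient reaches an $(\epsilon,\sqrt\epsilon)$-second-order stationary point in $\tilde O(\epsilon^{-4})$ episodes from any initialization. Averaging the last iterates reduces this to $\tilde O(\epsilon^{-7/2})$. Both bounds are independent of the number of states, actions and parameters. For general smooth policies the guarantee has one extra term, the curvature of the usual surrogate objective, and we show that this term is necessary up to a logarithm. The proof couples two nearby runs in two ways: one shows that they are statistically indistinguishable, and the other that they cannot both stay near a saddle.

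## 1 Introduction

We study the policy gradient (PG) method for problems of the form
$$\max_{\theta\in\mathbb R^d}\Big[J(\theta):=\mathbf E_{z\sim P_\theta}\sum_{h=1}^H r_h\Big],\tag{1}$$
where $z=(s_1,a_1,r_1,\dots,s_H,a_H,r_H)$ is an episode and $P_\theta$ is its law under the policy $\pi_\theta$. Rewards are non-negative and sum to at most one. The state $s_h$ records the whole history, and the policy may use any part of it. This covers Markov decision processes, partially observed problems, and teams of independent learners with a common reward.

The basic method (Williams, 1992; Baxter & Bartlett, 2001) draws one episode $z_t\sim P_{\theta_t}$ and sets
$$\theta_{t+1}=\theta_t+\eta_t\,g(\theta_t,z_t),\qquad g(\theta,z)=\sum_{h=1}^H\big(G_h-b_\theta(s_h)\big)\nabla\log\pi_\theta(a_h|s_h).\tag{2}$$
Here $G_h=\sum_{j\ge h}r_j$ is the observed return and $b_\theta$ is a baseline, possibly zero.

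Saddle points appear even in small problems. If two softmax agents are rewarded for choosing the same sign, then $J=(1+\tanh\theta_1\tanh\theta_2)/2$, and exact gradient ascent never leaves the uniform policy. One therefore asks for an $(\epsilon_g,\epsilon_h)$-second-order stationary point, meaning
$$\|\nabla J(\theta)\|\le\epsilon_g\quad\text{and}\quad\nabla^2J(\theta)\preceq\epsilon_hI.\tag{3}$$

**Noise assumptions.** Known guarantees of this kind for PG rest on versions of the correlated negative curvature (CNC) condition of Daneshmand et al. (2018). It asks for a uniform lower bound on the second moment of $g$ along the extreme eigenvector of the Hessian. The condition is either assumed or deduced from a uniformly positive definite Fisher matrix. For tabular softmax policies the Fisher matrix is singular everywhere. For log-linear policies, both it and the second moment of $g$ vanish as the policy becomes deterministic.

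| Method | Change to (2) | Noise assumption | Complexity |
|---|---|---|---|
| Zhang et al. (2020) | periodic large steps | Fisher matrix, reward bounded away from zero | $\tilde O(\epsilon^{-9})$ |
| Mu & Klabjan (2024) | none | CNC type | $\tilde O(\epsilon^{-6.5})$ |
| Yang et al. (2021) | none | Fisher matrix | $\tilde O(\epsilon^{-4.5})$ |
| **Theorem 1** | none | none | $\tilde O(\epsilon^{-4})$ |
| **Theorem 2** | averaged output | none | $\tilde O(\epsilon^{-3.5})$ |

*Table 1. Gradient-only policy methods for reaching (3) with $\epsilon_g=\epsilon$ and $\epsilon_h=O(\sqrt\epsilon)$. The last two rows refer to the case $\kappa\equiv0$ below, which includes all log-linear policies with bounded features.*

This leaves open whether (2), as it is actually run, escapes saddles for the standard policy classes. We answer the question in terms of the following quantity.

**Definition 1 (Surrogate curvature).** Let
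$$S(\theta)=\mathbf E_{z\sim P_\theta}\sum_{h=1}^H\big(G_h-b_\theta(s_h)\big)\nabla^2\log\pi_\theta(a_h|s_h),\qquad\kappa(\theta)=\max\{0,\lambda_{\max}(S(\theta))\}.$$

The matrix $S$ is the expected Hessian of the weighted log-likelihood that one differentiates to obtain $g$, with the episode and the weights held fixed.

**Contributions.** First, we prove for every smooth policy class that a random iterate of (2) satisfies (3) with $\epsilon_g=\epsilon$ and $\epsilon_h=\sqrt\epsilon+\tilde O(\kappa(\theta))$ after $\tilde O(\epsilon^{-4})$ episodes. Second, we improve this to $\tilde O(\epsilon^{-7/2})$ by changing only the output. Third, we show that $\kappa\equiv0$ for log-linear policies with no baseline or with the value baseline. It also vanishes after a reward offset whenever the Fisher matrix is uniformly positive definite, and it is small for wide networks. Finally, we give examples in which an optimistic baseline, curved logits or an exact critic leaves the method at a strict saddle forever.

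To our knowledge, these are the first second-order guarantees for unperturbed PG that assume no lower bound on its noise or on the Fisher information.

## 2 Background & Related work

**Escaping saddles with noise.** Classical avoidance theorems require noise in the unstable directions (Pemantle, 1990), and most rates are obtained by injecting it (Ge et al., 2015). Perturbed SGD needs $\tilde O(\epsilon^{-4})$ steps if the stochastic gradient is Lipschitz for each random seed, and $\tilde O(d\epsilon^{-4})$ otherwise (Jin et al., 2021). Fang et al. (2019) obtain $\tilde O(\epsilon^{-7/2})$ with Lipschitz samples and dispersive noise. With discrete actions PG is not Lipschitz in this sense, because the sampled episode jumps as $\theta$ varies.

Daneshmand et al. (2018) remove the injected noise under CNC, and verify a curvature-dependent form of it for learning half-spaces. Their rates are polynomial in the inverse CNC constant.

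**Policy optimization.** Global guarantees require exploration or approximation conditions (Agarwal et al., 2021), and softmax PG can take exponential time to approach the optimum (Li et al., 2021). For the local goal (3), cubic-regularized Newton methods achieve $O(\epsilon^{-7/2})$ (Maniyar et al., 2024), and $\tilde O(\epsilon^{-3})$ with variance reduction (Khorasani et al., 2023). These use Hessian information and do not describe the behavior of (2). The matrix $S$ and its negativity for log-concave policies appear in Furmston et al. (2016). Chung et al. (2021) observed that baselines affect the dynamics as well as the variance.

**Techniques.** The comparison of two runs that differ along the escape direction is from Jin et al. (2021), where injected noise supplies the difference. Our second-moment expansion around a fixed Hessian and our uniformly chosen output follow Daneshmand et al. (2018). The stopping rule of Section 4, and the splitting of the Hessian in its analysis, are from Fang et al. (2019).

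The new step is Lemma 1, which replaces the injected perturbation by a change of measure. It combines a same-sample stability estimate, as in Hardt et al. (2016), with Pinsker's inequality. Related changes of measure are used in asymptotic coupling (Hairer et al., 2011).

## 3 Policy Gradient without Perturbation

Policies are densities with respect to a measure on actions that does not depend on $\theta$. We need only the following regularity.

**Assumption 1 (Smoothness).** There are $B>0$ and $W\ge1$ such that:

- Each map $\theta\mapsto\log\pi_\theta(a|s)$ is $C^3$, and its $j$-th derivative has operator norm at most $B^j$ for $j=1,2,3$.
- We have $|G_h-b_\theta(s_h)|\le W$, and each map $\theta\mapsto b_\theta(s)$ is $HB$-Lipschitz.

The second item holds with $W=1$ for $b=0$ and for the value function $V_\theta(s_h)=\mathbf E[G_h|s_h]$.

We choose units for $\theta$ in which $\ell:=2HBW$ equals one. This loses no generality: running (2) with step $\eta$ in the variable $\ell\theta$ is the same as running it with step $\eta/\ell^2$ in $\theta$.

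> **Algorithm 1: PG**
>
> **Input:** $\theta_0$, $N$, and deterministic steps $\eta_t\in[\eta/2,\eta]$ with $\eta\le1$.
>
> 1. Apply (2) for $N$ episodes.
> 2. Return $\hat\theta$ drawn uniformly from $\theta_0,\dots,\theta_{N-1}$.

**Parameters.** Fix $\epsilon,\delta\in(0,1)$. Throughout, $\iota$ is an integer with $\iota\ge C\log(2/(\eta\epsilon\delta))$, where $C$ is a sufficiently large absolute constant. The analysis uses the quantities in Table 2.

| Parameter | Value | Role |
|---|---|---|
| $\lambda$ | $\sqrt\epsilon/2$ | curvature threshold |
| $m$ | $\lceil4\iota/(\eta\lambda)\rceil$ | escape time |
| $\omega$ | $1/(100\sqrt m)$ | offset between two runs |
| $R$ | $1/(40\eta m)$ | escape radius |

*Table 2. Parameters in the analysis of Algorithm 1.*

### 3.1 Convergence Result

**Theorem 1.** Let Assumption 1 hold, and suppose that $\eta\le\delta\epsilon^2/\iota^5$ and $\eta N\ge\iota^5/(\delta\epsilon^2)$. For every $\theta_0$, with probability at least $1-\delta$, Algorithm 1 returns a point with
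$$\|\nabla J(\hat\theta)\|\le\epsilon\quad\text{and}\quad\lambda_{\max}(\nabla^2J(\hat\theta))\le\sqrt\epsilon+20\,\iota\,\kappa(\hat\theta).\tag{4}$$
In particular, $N=\tilde O(\delta^{-2}\epsilon^{-4})$ episodes suffice.

**Corollary 1.** Let Assumption 1 hold with $\kappa\equiv0$, and run (2) with $\eta_t=\eta_0(t+1)^{-a}$ for some $\eta_0>0$ and $a\in(0,1)$. For every $\theta_0$, almost surely $\liminf_t\lambda_{\max}(\nabla^2J(\theta_t))\le0$. Hence the iterates converge to a strict saddle with probability zero.

**Remark.** In the original units, the gradient bound in (4) is $\ell\epsilon$ and the term $\sqrt\epsilon$ becomes $\ell^2\sqrt\epsilon$. No other property of the problem enters.

Discounted problems reduce to (1) by truncation. If $r_h\le(1-\gamma)\gamma^{h-1}$, the $h$-th reward contributes at most $(1-\gamma)\gamma^{h-1}hB$ to the gradient and $2(1-\gamma)\gamma^{h-1}h^2B^2$ to the Hessian. A horizon $H=\tilde O(1/(1-\gamma))$ therefore suffices.

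### 3.2 Proof of Theorem 1

We treat large gradients and sharp curvature separately. Appendix A collects the smoothness facts that we use. Appendix B proves Lemmas 1 and 2 and Corollary 1.

**Large gradient regime.** For the analysis, continue the run until time $2N$ with step $\eta$. Since $\nabla J$ is 1-Lipschitz and $\|g\|\le1/2$,
$$\mathbf EJ(\theta_{t+1})-\mathbf EJ(\theta_t)\ge\eta_t\,\mathbf E\|\nabla J(\theta_t)\|^2-\eta_t^2/8.$$
Summing and using $0\le J\le1$ gives
$$\Gamma:=\frac1N\sum_{t<2N}\mathbf E\|\nabla J(\theta_t)\|^2\le\frac2{\eta N}+\frac\eta2\le\frac{3\delta\epsilon^2}{\iota^5}.\tag{5}$$

**Sharp curvature regime.** Call $\tilde\theta$ *sharp* if
$$\lambda_{\max}(\nabla^2J(\tilde\theta))\ge\tilde\lambda:=\max\{\lambda,\,20\iota\kappa(\tilde\theta)\}.$$
For such a point, let $v$ be a unit top eigenvector of the Hessian and put $\tilde m=\lceil4\iota/(\eta\tilde\lambda)\rceil\le m$. The next three lemmas hold for any radius $R$ such that
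$$\eta mR\le\frac1{40},\qquad\eta^2m\le\frac\omega{400},\qquad10\,\omega\le R\le\frac{\omega e^\iota}8.\tag{6}$$

Write $\mathcal B_R$ for the closed ball of radius $R$ around $\tilde\theta$, and fix $\theta\in\mathcal B_R$. Define two probabilities:

- $p$ is the probability that the run from $\theta$ stays in $\mathcal B_R$ up to time $\tilde m$.
- $p'$ is the probability that the run from $\theta+\omega v$ stays in $\mathcal B_{2R}$ up to time $\tilde m$.

If both runs are fed the same episodes, their difference is governed by $S$ and stays of order $\omega$. Policies this close cannot be told apart from $m$ episodes, so the two runs have nearly the same law.

**Lemma 1 (Indistinguishability).** $p'\ge p-0.08$.

If the episodes are instead coupled one step at a time, the difference is governed by $\nabla^2J$ and grows exponentially.

**Lemma 2 (Instability).** $p+p'\le1.05$.

Together these give $2p\le1.13$, and hence the following.

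**Lemma 3 (Escape).** If $\tilde\theta$ is sharp and (6) holds, a run started anywhere in $\mathcal B_R$ leaves $\mathcal B_R$ within $m$ steps with probability at least $2/5$.

**Joint analysis.** We first check (6) for Table 2. The first condition is an equality. Since $\eta m\le10\iota/\sqrt\epsilon$,
$$\eta^2m/\omega=100\,\eta^{1/2}(\eta m)^{3/2}=O(1/\iota),$$
which gives the second. The inequality $10\omega\le R$ is equivalent to $\eta^2m\le1/16$ and follows from the second condition. Finally, $R/\omega\le100\sqrt m\le e^\iota/8$ by the choice of $\iota$.

Let $\xi_t=g(\theta_t,z_t)-\nabla J(\theta_t)$, and condition on the past up to a time $t$ at which $\theta_t$ is sharp. By Doob's inequality, the partial sums of $\eta_{t+j}\xi_{t+j}$ over $j<m$ exceed $R/2$ in norm with probability at most
$$\eta^2m/R^2=1600\,\eta^4m^3\le10^{-6}.$$
By Lemma 3, with probability at least $1/3$ we therefore have $\eta\sum_{j<m}\|\nabla J(\theta_{t+j})\|\ge R/2$. On this event, the Cauchy–Schwarz inequality gives
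$$\frac1m\sum_{j<m}\|\nabla J(\theta_{t+j})\|^2\ge\frac1{6400(\eta m)^4}\ge\frac{c\,\epsilon^2}{\iota^4}\tag{7}$$
for an absolute constant $c>0$.

**Probabilistic bound.** Take expectations in (7) and average over $t<N$. Since $m\le N$, inequality (5) gives
$$\mathbf P(\hat\theta\text{ is sharp})\le\frac{3\iota^4\Gamma}{c\,\epsilon^2}=O(\delta/\iota).$$
Markov's inequality gives $\mathbf P(\|\nabla J(\hat\theta)\|>\epsilon)\le3\delta/\iota^5$. For large $C$ these probabilities sum to at most $\delta$, which proves Theorem 1. ∎

## 4 Policy Gradient with Averaged Output

Lemma 3 allows steps of order $\epsilon^{3/2}$, up to logarithms. Theorem 1 uses smaller steps so that individual iterates have small gradients. Averaging removes this need. Algorithm 2 leaves the trajectory of (2) unchanged and only decides when to stop.

> **Algorithm 2: PG with averaged output**
>
> **Input:** $\theta_0$, $\eta$, $R$, $K$. Set $t_0=0$.
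>
> For $t=0,1,\dots$:
> 1. Compute $\theta_{t+1}$ from (2) with step $\eta$.
> 2. If $\|\theta_{t+1}-\theta_{t_0}\|>R$, set $t_0=t+1$.
> 3. Otherwise, if $t+1-t_0=K$, return $\hat\theta=\frac1K\sum_{j=t_0}^t\theta_j$.

**Parameters.** We keep $\lambda$, $m$ and $\omega$ from Table 2 and set
$$\eta=\lambda^3/\iota^{11},\qquad R=\lambda/\iota^3,\qquad K=2\iota m.\tag{8}$$
The requirement on $\iota$ is then met by some $\iota=O(\log(2/(\epsilon\delta)))$.

**Theorem 2.** Let Assumption 1 hold. For every $\theta_0$, with probability at least $1-\delta$, Algorithm 2 stops after $O(\iota^{21}\epsilon^{-7/2})$ episodes, and its output satisfies (4) and $J(\hat\theta)\ge J(\theta_0)-\epsilon$.

**Remarks.** This is the rate that Fang et al. (2019) obtain with dispersive noise and Lipschitz samples. We assume neither, and the dimension does not appear even in the logarithm. The exponent $7/2$ also equals the lower bound of Arjevani et al. (2020) for zero-respecting methods that use only stochastic gradients. Their hard instances are not decision processes, so we do not claim a matching lower bound for (1). The proof is in Appendix C.

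## 5 Policy Classes with Small Surrogate Curvature

It remains to bound $\kappa$. The statements in this section and the next do not use the normalization $\ell=1$.

**Lemma 4.** Let Assumption 1 hold.

(a) Suppose that $\pi_\theta(a|s)\propto\exp f_\theta(s,a)$, with $\|\nabla f_\theta\|\le\Phi$ and $\|\nabla^2f_\theta\|\le\beta$. If $b_\theta\le V_\theta+\alpha$ for some $\alpha\ge0$, then $\kappa(\theta)\le H(\beta+\alpha\Phi^2)$.

(b) Suppose that the Fisher matrix of $P_\theta$ is at least $\mu I$ for all $\theta$, where $\mu>0$. Then the constant baseline $b=-HB^2/\mu$ gives $\kappa\equiv0$.

**Log-linear policies.** Let $f_\theta=\langle\theta,\phi(s,a)\rangle$ with $\|\phi\|\le\Phi$, which includes the tabular softmax. Here $\beta=0$ and one can take $B=2\Phi$. With $b=0$, with $b=V_\theta$, or with any admissible baseline below $V_\theta$, we have $\kappa\equiv0$. Theorems 1 and 2 then give $(\epsilon,\sqrt\epsilon)$-second-order stationarity in every environment.

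**Wide networks.** Let $f_\theta=n^{-1/2}\sum_{j\le n}c_j\sigma(\langle\theta_j,\phi\rangle)$, with fixed signs $c_j$, $\|\phi\|\le1$ and $|\sigma'|,|\sigma''|,|\sigma'''|\le1$. One can take $B=2$ for every width $n$. For the same baselines, $\kappa\le H/\sqrt n$ on the whole parameter space, so the extra term in (4) is negligible once $n\ge\iota^2/\epsilon$.

**Relation to CNC.** Small surrogate curvature also forces the noise to have a component along the escape direction. The next lemma is the counterpart for PG of Lemma 4 of Daneshmand et al. (2018).

**Lemma 5.** For every unit vector $v$,
$$v^\top\nabla^2J(\theta)v\le\kappa(\theta)+B\sqrt{H\operatorname{Var}\langle v,g(\theta,z)\rangle}.$$

**Discussion.** When $\kappa=0$ and the curvature is $\sqrt\epsilon$, Lemma 5 gives a CNC constant only of order $\epsilon$. Bounds that are polynomial in that constant would lose further powers of $\epsilon$. Lemmas 1 and 2 avoid this loss.

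## 6 Counterexamples

In each example $d=1$, every sampled update vanishes at $\theta=0$, and $J''(0)>0$. A run started at zero therefore stays at a strict saddle for all time and all step sizes.

**An optimistic baseline.** Take a log-linear bandit with features $-1,0,1$, rewards $1,0,1$ and baseline $b=1$. At $\theta=0$ the outer actions have zero weight and the middle action has zero score. With $Z=1+2\cosh\theta$ we have $J=1-1/Z$, so $J''(0)=2/9=\kappa(0)$.

Scaling the rewards and the baseline together makes $\kappa(0)$ as small as desired. Thus the term $20\iota\kappa$ in (4) cannot be replaced by $c\kappa$ for any $c<1$.

**Curved logits.** Take two actions with logits $\beta(1-\cos\theta)$ and $0$, and rewards $1$ and $0$. Both scores vanish at zero, while $J''(0)=\beta/4$. No baseline removes the dependence on $\beta$.

**An exact critic.** Now replace $G_h-b_\theta(s_h)$ in (2) by the true advantage $A_h$. A log-linear policy first chooses $a\in\{-1,0,1\}$ and then $y\in\{-1,1\}$, each action being its own feature. The final reward is $1$ if $a=0$, and $(1+ay)/4$ otherwise.

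At $\theta=0$ and for $a\ne0$, we have $A_1=-1/4$ and $A_2=ay/4$, so the update is $A_1a+A_2y=0$. For $a=0$ both terms vanish. Yet
$$J=\frac14+\frac3{4Z}+\frac{\sinh\theta\tanh\theta}{2Z},\qquad J''(0)=\frac16.$$
With Monte Carlo returns and the value baseline, the same instance has $\kappa\equiv0$ and our theorems apply. The noise that the critic removes is what allows the escape.

## 7 Conclusion

Monte Carlo policy gradient escapes every saddle whose curvature exceeds the surrogate curvature by a logarithmic factor, at a dimension-free rate. For log-linear policies whose baseline does not overestimate the value, this covers all strict saddles.

The guarantee is local. It does not exclude the flat regions near deterministic policies, which satisfy (3). Our assumptions also require bounded scores, so they cover Gaussian policies only after truncation. Whether $7/2$ is the best exponent for (2) remains open.

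# Appendix

## A Preliminaries

**Lemma 6.** Under Assumption 1 with $2HBW=1$, the following hold for all $\theta$ and $\Delta$.

1. $0\le J\le1$, and $\nabla J$ and $\nabla^2J$ are 1-Lipschitz.
2. $\mathbf E_\theta\,g(\theta,z)=\nabla J(\theta)$, $\|g\|\le1/2$, and $g(\cdot,z)$ is 1-Lipschitz for each fixed episode $z$.
3. $\mathrm{KL}(P_\theta\|P_{\theta+\Delta})\le\|\Delta\|^2/2$, and hence $\mathrm{TV}(P_\theta,P_{\theta+\Delta})\le\|\Delta\|/2$.
4. $\kappa$ is 1-Lipschitz, and
$$\mathbf E_\theta\langle g(\theta+\Delta,z)-g(\theta,z),\Delta\rangle\le(\kappa(\theta)+\|\Delta\|)\|\Delta\|^2.$$

*Proof.* Put $x=HB$, so that $x\le1/2$ and $Wx=1/2$. Let $L_\theta(z)=\sum_h\log\pi_\theta(a_h|s_h)$, whose $j$-th derivative has norm at most $x^j$. Write $\psi_h(\theta)=\nabla\log\pi_\theta(a_h|s_h)$. Under $P_\theta$, this vector has mean zero given $s_h$.

(1) The density of $P_\theta$ is $e^{L_\theta}$ with respect to a fixed measure, and the total reward lies in $[0,1]$. Differentiation gives $\|\nabla^2J\|\le2x^2$ and $\|\nabla^3J\|\le5x^3$.

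(2) We have $\nabla J=\mathbf E_\theta[G_1\sum_h\psi_h]$. Past rewards and baselines are functions of $s_h$ and contribute zero, which proves unbiasedness. Also $\|g\|\le Wx$, and the Lipschitz constant is at most $Wx^2+x^2\le1/2$.

(3) The divergence equals $\mathbf E_\theta[L_\theta-L_{\theta+\Delta}]$. The linear term of its Taylor expansion has mean zero, and the remainder is at most $x^2\|\Delta\|^2/2$. Pinsker's inequality gives the second bound.

(4) The random matrix in Definition 1 has norm at most $Wx^2\le1/4$, and its Lipschitz constant is at most $Wx^3+x^3\le1/4$. Together with (3), this shows that $S$, and hence $\kappa$, is 1-Lipschitz.

For $\theta'=\theta+\Delta$, write
$$g(\theta',z)-g(\theta,z)=\sum_h(G_h-b_\theta(s_h))\big(\psi_h(\theta')-\psi_h(\theta)\big)+\sum_h(b_\theta-b_{\theta'})(s_h)\,\psi_h(\theta').$$
The mean of the first sum is within $Wx^3\|\Delta\|^2/2$ of $S(\theta)\Delta$. In the second sum we may subtract $\psi_h(\theta)$ from $\psi_h(\theta')$ without changing the mean, which therefore has norm at most $x^3\|\Delta\|^2$. ∎

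**Concentration.** We use Theorem 3.5 of Pinelis (1994). If $\chi_1,\dots,\chi_t$ are martingale differences in a Hilbert space with $\|\chi_j\|\le c_j$, then
$$\mathbf P\Big(\Big\|\sum_j\chi_j\Big\|^2>2\iota\sum_jc_j^2\Big)\le2e^{-\iota}.\tag{9}$$
We also use $x(1-x)^j\le1/(j+1)$ for $x\in[0,1]$.

## B Escape analysis

Since $\|\nabla^2J\|\le1$, a sharp point has $\tilde\lambda\le1$. Hence $\tilde m\le5\iota/(\eta\tilde\lambda)$, and
$$\eta\tilde m\,\kappa(\tilde\theta)\le1/4.\tag{10}$$
The first condition in (6) also implies $R\le1/8$.

### B.1 Proof of Lemma 1

For any sequence of episodes $z_0,\dots,z_{\tilde m-1}$, define $\theta_t$ and $\varphi_t$ by applying (2) to that same sequence, starting from $\theta$ and from $\theta+\omega v$ respectively. Put $\Delta_t=\varphi_t-\theta_t$. Let $\nu$ be the first time at which $\|\Delta_t\|>10\omega$ or $\theta_t\notin\mathcal B_R$, with $\nu=\infty$ if there is none.

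We consider three laws for the sequence:

- Under $\mathbb P$, each $z_t$ is drawn from $P_{\theta_t}$.
- Under $\mathbb P'$, each $z_t$ is drawn from $P_{\varphi_t}$.
- Under $\mathbb P''$, it is drawn from $P_{\varphi_t}$ when $t<\nu$, and from $P_{\theta_t}$ afterwards.

Thus $(\theta_t)$ is a run of the algorithm under $\mathbb P$, and $(\varphi_t)$ is a run under $\mathbb P'$.

**Part 1: The two sequences stay close.** Under $\mathbb P$ and on $\{t<\nu\}$, Lemma 6 gives
$$\mathbf E\big[\|\Delta_{t+1}\|^2\,\big|\,z_0,\dots,z_{t-1}\big]\le(1+u)\|\Delta_t\|^2,\qquad u=2\eta\big(\kappa(\tilde\theta)+R+10\omega\big)+\eta^2.$$
By (6) and (10), $\tilde mu\le1/2+1/10+\omega/400\le1$. Hence $\mathbf E\|\Delta_{\tilde m\wedge\nu}\|^2\le e\,\omega^2$, and $\|\Delta_{\tilde m\wedge\nu}\|>10\omega$ has probability at most $e/100<0.03$. It follows that
$$\mathbb P(\nu>\tilde m)\ge p-0.03.$$

**Part 2: Change of measure.** The chain rule and Lemma 6(3) give
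$$\mathrm{KL}(\mathbb P\|\mathbb P'')\le m(10\omega)^2/2=1/200.$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P,\mathbb P'')\le0.05$. The laws $\mathbb P'$ and $\mathbb P''$ agree on $\{\nu>\tilde m\}$. On this event $\varphi_t\in\mathcal B_{2R}$ for all $t\le\tilde m$, because $10\omega\le R$. Therefore
$$p'\ge\mathbb P'(\nu>\tilde m)=\mathbb P''(\nu>\tilde m)\ge p-0.08.\qquad∎$$

### B.2 Proof of Lemma 2

Let $\theta_t$ and $\theta_t'$ be runs from $\theta$ and $\theta+\omega v$. At each step, given the joint past, draw their two episodes from a maximal coupling of $P_{\theta_t}$ and $P_{\theta'_t}$. Put $\Delta_t=\theta_t'-\theta_t$, and let $\tau$ be the first time at which either run is outside $\mathcal B_{2R}$. Write $M=\nabla^2J(\tilde\theta)$ and $\Lambda=\lambda_{\max}(M)$.

**Part 1: Linearization.** For $t<\tau$,
$$\Delta_{t+1}=(I+\eta_tM)\Delta_t+\eta_t(E_t\Delta_t+\zeta_t),$$
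where $\|E_t\|\le2R$ and $\zeta_t$ is the centered difference of the two stochastic gradients.

If the two episodes agree, these gradients differ by at most $\|\Delta_t\|$. Otherwise they differ by at most one, and this happens with probability at most $\|\Delta_t\|/2$. Since $\|\Delta_t\|\le4R\le1/2$,
$$\mathbf E\big[\|\zeta_t\|^2\mid\text{past}\big]\le\|\Delta_t\|^2+\|\Delta_t\|/2\le\|\Delta_t\|.\tag{11}$$

**Part 2: The normalized difference.** Let $\rho_t=\prod_{j<t}(1+\eta_j\Lambda)$ and $U_t=(I+\eta_tM)/(1+\eta_t\Lambda)$. The matrices $U_t$ are deterministic contractions that fix $v$. Define $X_0=\omega v$ and
$$X_{t+1}=U_tX_t+\mathbf 1\{t<\tau\}\,\frac{\eta_t}{\rho_{t+1}}\,(E_t\Delta_t+\zeta_t).$$
Then $X_t=\Delta_t/\rho_t$ for $t\le\tau$. Put
$$Q=\max_{t\le\tilde m}\big(\mathbf E\|X_t-\omega v\|^2\big)^{1/2}<\infty.$$

Unroll the recursion. By (6), the terms containing $E_j$ have total $L^2$ norm at most
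$$2\eta mR(\omega+Q)\le(\omega+Q)/20.$$
The terms containing $\zeta_j$ are orthogonal in $L^2$. By (11) and (6), their sum has second moment at most
$$\eta^2\sum_{j<\tilde m}\mathbf E\|X_j\|\le\eta^2m(\omega+Q)\le(\omega+Q)^2/400.$$
Thus $Q\le(\omega+Q)/10$, that is, $Q\le\omega/9$. Chebyshev's inequality gives
$$\mathbf P(\|X_{\tilde m}\|\le\omega/2)\le4/81<0.05.$$

**Part 3: Exit.** We have $\rho_{\tilde m}\ge\exp(\tilde m\eta\tilde\lambda/4)\ge e^\iota$. On $\{\tau>\tilde m\}$, condition (6) therefore gives $\|X_{\tilde m}\|\le4Re^{-\iota}\le\omega/2$. Consequently
$$p+p'-1\le\mathbf P(\tau>\tilde m)\le0.05.\qquad∎$$

### B.3 Proof of Corollary 1

Fix $\epsilon$ and $\delta$. The steps with $N\le t<2N$ lie in $[\eta_N/2,\eta_N]$. For large $N$ they satisfy the conditions of Theorem 1 with $\iota=O(\log N)$.

Apply that theorem conditionally on $\theta_N$. The expected fraction of times in this block with $\lambda_{\max}(\nabla^2J(\theta_t))>\sqrt\epsilon$ is at most $\delta$. On the event $\{\liminf_t\lambda_{\max}(\nabla^2J(\theta_t))>\sqrt\epsilon\}$, the fraction is eventually one. By Fatou's lemma this event has probability at most $\delta$. Now let $\delta$, and then $\epsilon$, tend to zero. ∎

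## C Averaging analysis

### C.1 Parameters and constraints

Put $T=\eta K$ and $Y=\eta\sqrt{2K\iota}$. From (8),
$$\frac{8\iota^2}\lambda\le T\le\frac{10\iota^2}\lambda,\qquad TR\le\frac{10}\iota,\qquad Y\le\frac{5R}\iota,\qquad\eta\iota^2\le\frac{10}\iota\cdot\frac{R^2}T.\tag{12}$$
For large $C$ we also have $1+\log K\le\iota$. The conditions (6) hold because $\eta mR\le5/\iota^2$, $\eta^2m^{3/2}\le12/\iota^4$ and $1\le R\sqrt m\le e^\iota/800$.

### C.2 Progress in one epoch

An *epoch* begins whenever Algorithm 2 sets $t_0$. Shift time so that $t_0=0$, and write $\tilde\theta=\theta_0$ and $x_t=\theta_t-\tilde\theta$. Let $\tau$ be the first time at which $\|x_t\|>R$. The noise $\xi_t=g(\theta_t,z_t)-\nabla J(\theta_t)$ satisfies $\|\xi_t\|\le1$.

**Lemma 7.** Conditionally on the past, with probability at least $1-(6K+1)e^{-\iota}$, both statements hold:

(a) If $\tau\le K$, then $J(\theta_\tau)-J(\tilde\theta)\ge R^2/(64T)$.

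(b) If $\tau>K$, then $\|\nabla J(\hat\theta)\|\le\epsilon$.

*Proof.* **Part 1: Quadratic approximation.** Let $M=\nabla^2J(\tilde\theta)$ and
$$q(x)=\langle\nabla J(\tilde\theta),x\rangle+\tfrac12x^\top Mx.$$
The error $e_t=\nabla J(\theta_t)-\nabla q(x_t)$ has norm at most $R^2/2$ for $t<\tau$.

Let $\Pi_-$ project onto the negative eigenspace of $M$. Put $\Pi_+=I-\Pi_-$ and $M_-=-M\Pi_-$, so that $0\preceq M_-\preceq I$. We separate the noise in this subspace by defining
$$y_0=0,\qquad y_{t+1}=(I-\eta M_-)y_t+\eta\Pi_-\xi_t,\qquad u_t=x_t-y_t,\qquad w_t=\nabla q(u_t).$$
Since $My_t=-M_-y_t$, we obtain
$$u_{t+1}=u_t+\eta(w_t+e_t+\Pi_+\xi_t).\tag{13}$$

**Part 2: Concentration.** With the stated probability, the following hold for all $t\le K$:
$$\|y_t\|\le\eta\sqrt{2t\iota},\qquad\Big\|\eta\sum_{j<t}\xi_j\Big\|\le Y,\qquad y_t^\top M_-y_t\le2\eta\iota^2,\tag{14}$$
$$\sum_{j<t}\langle w_j,\Pi_+\xi_j\rangle\ge-\frac14\sum_{j<t}\|w_j\|^2-2\iota.\tag{15}$$

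The bounds in (14) follow from (9) and a union bound. For the third, apply (9) to $M_-^{1/2}y_t$ and use
$$\sum_{j<K}\eta^2\|M_-(I-\eta M_-)^{2j}\|\le\eta\sum_{j<K}\frac1{2j+1}\le\eta\iota.$$
For (15), note that $w_j$ is determined before $\xi_j$. By Hoeffding's lemma,
$$\exp\Big(-\frac12\sum_{j<t}\langle w_j,\Pi_+\xi_j\rangle-\frac18\sum_{j<t}\|w_j\|^2\Big)$$
is a supermartingale. It ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

**Part 3: An epoch that exits.** Suppose that $\tau\le K$, and put $D=\eta\sum_{t<\tau}\|w_t\|^2$. By (13), (14) and the Cauchy–Schwarz inequality,
$$R<\|x_\tau\|\le\sqrt{TD}+TR^2/2+2Y.$$
By (12), the last two terms sum to at most $R/2$. Hence
$$D\ge R^2/(4T).\tag{16}$$

Next, $M\succeq-\Pi_-$ and (13) give
$$\begin{aligned}q(u_{t+1})-q(u_t)&\ge\eta\langle w_t,w_t+e_t+\Pi_+\xi_t\rangle-\frac{\eta^2}2\|w_t+e_t\|^2\\&\ge\frac\eta2\big(\|w_t\|^2-\|e_t\|^2\big)+\eta\langle w_t,\Pi_+\xi_t\rangle.\end{aligned}$$
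Summing and using (15),
$$q(u_\tau)\ge D/4-TR^4/8-2\eta\iota.\tag{17}$$

To pass from $u_\tau$ to $x_\tau$, observe that
$$\Pi_-w_{t+1}=(I-\eta M_-)\Pi_-w_t-\eta M_-e_t.$$
Since $\sum_{j<K}\|\eta M_-(I-\eta M_-)^j\|\le\iota$, we have $\|\Pi_-w_\tau\|\le\|w_t\|+\iota R^2/2$ for every $t<\tau$. Some such $t$ has $\|w_t\|^2\le D/(\eta\tau)$. By (14),
$$q(x_\tau)-q(u_\tau)=\langle\Pi_-w_\tau,y_\tau\rangle-\tfrac12y_\tau^\top M_-y_\tau\ge-\sqrt{2\eta\iota D}-\iota R^2Y/2-\eta\iota^2.\tag{18}$$

We have $\sqrt{2\eta\iota D}\le D/8+4\eta\iota$. Also $\|x_\tau\|\le R+\eta/2$, so the Taylor remainder of $J$ at $x_\tau$ is at most $R^3$. Combining (16)–(18),
$$J(\theta_\tau)-J(\tilde\theta)\ge\frac{R^2}{32T}-\frac{TR^4}8-\frac{\iota R^2Y}2-7\eta\iota^2-R^3.$$
By (12), each subtracted term is $O(1/\iota)\cdot R^2/T$. This proves (a) for large $C$.

**Part 4: An epoch that does not exit.** If $\tau>K$, then
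$$\frac1K\sum_{t<K}\nabla J(\theta_t)=\frac1T\Big(x_K-\eta\sum_{t<K}\xi_t\Big).$$
On $\mathcal B_R$, the gradient of $J$ is within $R^2/2$ of an affine map. Therefore
$$\|\nabla J(\hat\theta)\|\le(R+Y)/T+R^2\le\epsilon.\qquad∎$$

### C.3 Proof of Theorem 2

Suppose that an epoch starts at a sharp point. Applying Lemma 3 to $2\iota$ successive blocks of $m$ steps gives
$$\mathbf P(\tau>K)\le(3/5)^{2\iota}\le e^{-\iota}.$$
Take a union bound over this event and the failure event of Lemma 7, for the first $\lfloor64T/R^2\rfloor+1$ epochs. Both this number and $K$ are polynomial in $\iota/\epsilon$, so the total failure probability is at most $\delta$ for large $C$.

Outside the failure event, every epoch that exits increases $J$ by at least $R^2/(64T)$. Since $0\le J\le1$, one of these epochs does not exit. The algorithm therefore stops after
$$O(KT/R^2)=O(\iota^{21}\lambda^{-7})=O(\iota^{21}\epsilon^{-7/2})$$
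episodes.

The last epoch starts at a point $\tilde\theta$ that is not sharp, and $\|\nabla J(\hat\theta)\|\le\epsilon$. Since $\|\hat\theta-\tilde\theta\|\le R$, Lemma 6 gives
$$\lambda_{\max}(\nabla^2J(\hat\theta))\le\lambda+20\iota\big(\kappa(\hat\theta)+R\big)+R\le\sqrt\epsilon+20\iota\kappa(\hat\theta).$$
Finally,
$$J(\theta_0)\le J(\tilde\theta)\le J(\hat\theta)+\epsilon R+R^2/2\le J(\hat\theta)+\epsilon,$$
where $\theta_0$ again denotes the initial point of the run. ∎

## D Analysis of the policy classes

**Proof of Lemma 4.** (a) For a softmax policy,
$$\nabla^2\log\pi_\theta=\nabla^2f_\theta-\mathbf E[\nabla^2f_\theta\mid s]-\operatorname{Cov}(\nabla f_\theta\mid s).$$
Given $s_h$, the $h$-th term of $S(\theta)$ therefore has mean
$$\mathbf E\big[(G_h-V_\theta(s_h))\nabla^2f_\theta\,\big|\,s_h\big]-\big(V_\theta(s_h)-b_\theta(s_h)\big)\operatorname{Cov}(\nabla f_\theta\mid s_h).$$
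Since $|G_h-V_\theta|\le1$ and $0\preceq\operatorname{Cov}(\nabla f_\theta\mid s_h)\preceq\Phi^2I$, this matrix is at most $(\beta+\alpha\Phi^2)I$. Summing over $h$ proves the claim.

(b) The Fisher matrix is $F=-\mathbf E_\theta\nabla^2L_\theta$. For a constant baseline $b\le0$,
$$S(\theta)=\mathbf E_\theta\sum_hG_h\nabla^2\log\pi_\theta(a_h|s_h)+bF\preceq(HB^2+b\mu)I.\qquad∎$$

**The values of $B$.** Along a line with unit direction, the first three derivatives of $\log\pi_\theta$ are
$$f'-\mathbf Ef',\qquad f''-\mathbf Ef''-\operatorname{Var}f',\qquad f'''-\mathbf Ef'''-3\operatorname{Cov}(f',f'')-\mathbf E(f'-\mathbf Ef')^3,$$
where all moments are taken over the action. For log-linear policies these are bounded by $2\Phi$, $\Phi^2$ and $2\Phi^3$. For the networks of Section 5 we have $|f'|\le1$ and $|f''|,|f'''|\le n^{-1/2}$, so they are bounded by $2$, $3$ and $7$. This gives the stated values of $B$.

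**Proof of Lemma 5.** Freeze the baseline at $b_\theta$. The resulting estimator is unbiased at every parameter value. Differentiating its expectation at $\theta$ gives
$$\nabla^2J(\theta)=\mathbf E_\theta\big[g(\theta,z)\nabla L_\theta(z)^\top\big]+S(\theta).$$
The variable $\langle v,\nabla L_\theta\rangle$ is a sum of $H$ martingale differences bounded by $B$. It has mean zero and variance at most $HB^2$. The Cauchy–Schwarz inequality completes the proof. ∎
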